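# The Depth of GLAD: A Cube-Root Law for Networks with Bounded Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian conditional independence graph is usually learned by estimating a sparse precision matrix, often from far fewer samples $m$ than variables $d$. GLAD does this by unrolling alternating minimization and learning its penalties and entrywise thresholds. We determine how many layers it needs when the thresholds lie in $[0,1]$, as in the published architecture. For targets of bounded spectral norm, no weights allow $o((d/m)^{1/3})$ layers to improve on the best diagonal matrix by more than $o(\sqrt d)$ in Frobenius norm. This exponent is sharp. Suppose the data are Gaussian, the precision matrix has bounded degree and eigenvalues bounded above and below, and $C\log d\le m\le d/C$. Then $O((d/m)^{1/3})$ layers of one weight-tied cell approximate, with high probability, any permutation-equivariant estimator with values in that class. The construction allows the two networks in the cell to be arbitrarily wide and the penalty to be large. Under the same conditions, the sharp exponent for the companion unrolled ADMM network is $1/4$.

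## 1 Introduction

Sparse precision matrices describe the conditional dependence among many variables. In applications such as gene expression, the number of samples $m$ is much smaller than the dimension $d$. For well-conditioned graphs of bounded degree this is no statistical obstacle, since order $\log d$ samples give a small relative error.

Shrivastava et al. (2019) proposed to learn the estimator. Their network, GLAD, unrolls an Alternating Minimization (AM) algorithm and lets two neural networks choose its penalty and its entrywise thresholds. They prove that AM converges linearly and conclude that a fixed number of layers is enough. They also hypothesize, in their Appendix C.10, that learning can absorb the multiplier of ADMM, so that GLAD should do at least as well as their unrolled ADMM network, ADMMu.

However, that analysis concerns AM before any learning, and its contraction factor depends on the norm of the sample covariance, which grows like $d/m$. It leaves open what the best weights can achieve at a given depth. In this paper we answer this question up to constants in the depth. For thresholds in $[0,1]$, the results are as follows.

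- **A lower bound for all weights.** To beat the best diagonal matrix by order $\sqrt d$ on a target of bounded norm, GLAD needs $\Omega((d/m)^{1/3})$ layers. This holds for every sample, even if the thresholds are chosen with knowledge of the truth.
- **A matching construction.** On well-conditioned Gaussian models of bounded degree, with $C\log d\le m\le d/C$, depth $O((d/m)^{1/3})$ suffices to imitate any equivariant estimator with values in the model class. The cell is weight-tied, and its width and penalty range are unrestricted.
- **A separation.** Both statements hold for ADMMu with exponent $1/4$. The multiplier therefore cannot be absorbed without a polynomial increase in depth.

**Related works.** Unrolling goes back to Gregor and LeCun (2010). For sparse coding, Chen et al. (2018) prove linear rates for learned ISTA, and Liu et al. (2019) show that such rates are tight for their architecture. Ablin et al. (2019) constrain the limiting weights of convergent networks. Atchadé et al. (2025) relate the statistically appropriate depth of an unrolled gradient method to the contraction factor of the underlying algorithm. For precision matrices, Tian et al. (2026) prove convergence guarantees for a learned linearized ADMM, and Pouliquen et al. (2025) observe that trained GLAD outputs fail to be both sparse and positive definite. Nishihara et al. (2015) give lower bounds for ADMM with fixed parameters on quadratics. None of these works determines the optimal depth of GLAD or ADMMu over all weights.

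Our proofs use the nonexpansive form of ADMM (Lions and Mercier, 1979) and the partition theorem of Marcus et al. (2015). Storing discrete information in a real-valued state is an old idea (Siegelmann and Sontag, 1995). Obtaining universality from unique identifiers is familiar from graph neural networks (Loukas, 2020).

## 2 Sparse Graph Recovery Problem and Unrolled Architectures

Let $S$ be the uncentered sample covariance of $m$ independent draws from $\mathcal N(0,(\Theta^*)^{-1})$ in $\mathbb R^d$, and put $r=d/m$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $Y_{\rm off}$ for the off-diagonal part of $Y$, $Y_G$ for a principal submatrix, and $\circ$ for the entrywise product. Define

$$\varphi_\gamma(x)=\tfrac12\Big(x+\sqrt{x^2+4\gamma}\Big),\qquad \eta_\rho(x)=\operatorname{sign}(x)(|x|-\rho)_+ .$$

On symmetric matrices, $\varphi_\gamma$ acts on the eigenvalues, while $\eta_\rho$ acts on the entries with a matrix $\rho$ of thresholds. In particular, $\varphi_0(Y)=Y_+$ is the positive part. For $\gamma>0$,

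$$\Theta=\varphi_\gamma(Y)\iff \Theta\succ0\ \text{ and }\ \Theta=Y+\gamma\Theta^{-1}.\tag{1}$$

**GLAD.** With penalty $\lambda_k$ and step $\gamma_k=1/\lambda_k$, layer $k$ computes

$$\Theta_k=\varphi_{\gamma_k}(Z_{k-1}-\gamma_kS),\qquad Z_k=\eta_{\rho_k}(\Theta_k).\tag{2}$$

The same two networks choose the parameters in every layer:

$$\lambda_k=\Lambda_{nn}\big(\|Z_{k-1}-\Theta_{k-1}\|_F^2,\lambda_{k-1}\big),\qquad (\rho_k)_{ij}=\rho_{nn}\big((\Theta_k)_{ij},S_{ij},(Z_{k-1})_{ij}\big).$$

**ADMMu.** Here $\rho_{nn}$ also receives $\lambda_k$, and the layer is

$$\Theta_k=\varphi_{\gamma_k}(Z_{k-1}-U_{k-1}-\gamma_kS),\quad W_k=\Theta_k+U_{k-1},\quad Z_k=\eta_{\rho_k}(W_k),\quad U_k=W_k-Z_k.\tag{3}$$

Both networks start from $\lambda_0=1$ and $\Theta_0=(S+tI)^{-1}$, with a learned $t>0$, and return $(\Theta_K,Z_K)$. The published pseudocode does not specify $Z_0$ and $U_0$. We take $Z_0=\Theta_0$ and $U_0=0$.

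The published $\rho_{nn}$ ends in a sigmoid. We allow thresholds in $[0,B]$, so that $B=1$ is the published case.

## 3 Designing a Shallow Network for Graph Recovery

The question we study is the following.

> If the weights of GLAD are chosen as well as possible, how does the depth needed for an accurate estimate grow with $d/m$?

This section explains the answer informally. Section 4 has the precise statements, and the appendix has the proofs.

### 3.1 Challenges in using few layers

The sample covariance has rank at most $m$. If the diagonal of the iterate has size $L$, a layer can add only about $mL^2$ to the squared Frobenius distance from a diagonal matrix. Thresholding adds nothing. The diagonal can be raised in one layer, but it comes down by at most $B$ per layer, so $L\lesssim KB$. A target with squared off-diagonal norm of order $d$ therefore requires $Km(KB)^2\gtrsim d$.

The natural strategy does not meet this bound. An edge entry moves by about $L/r$ per layer, so accumulating the signal on the edges takes $\sqrt{r/B}$ layers. Almost all of the available Frobenius mass arrives as sampling noise on the non-edges.

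### 3.2 Building edges from noise

Our construction uses that noise. It accumulates noise on a sparse mask, shrinks it into a prescribed matrix $N$, and lowers the diagonal. The entries of $N$ are tiny, but the rows of adjacent vertices are correlated, so $N^2$ has entries of constant size on the desired edges. One more layer produces $N^2$ through the curvature of $\varphi_\gamma$.

### 3.3 A note on the expressive ability of a tied cell

These thresholds depend on all of $S$, whereas $\rho_{nn}$ sees three numbers. Two extra layers bridge the difference. The first writes a generic code for each quantized entry of $S$. By (1), the second lets each position read one entry of the inverse of the code matrix. That single number identifies the whole quantized input up to relabelling.

## 4 Theoretical Analysis

The lower bound is deterministic and places no restriction on how the parameters are chosen.

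**Theorem 1.** *Let $S\succeq0$ have rank at most $m$, and let $\|\Theta^*\|\le\kappa$. Take any $t>0$, any positive penalties, and any symmetric nonnegative thresholds whose diagonal entries are at most $B$. Then each output $O\in\{\Theta_K,Z_K\}$ satisfies*

$$\|O-\Theta^*\|_F\ \ge\ \|\Theta^*_{\rm off}\|_F-\sqrt m\,(2\kappa+3KB)\cdot\begin{cases}4\sqrt K&\text{for GLAD},\\ 6K&\text{for ADMMu}.\end{cases}$$

Note that $\|\Theta^*_{\rm off}\|_F$ is the error of the best diagonal matrix. The construction needs two assumptions.

**Assumption 1.** For fixed $\Delta\ge1$ and $\kappa>1$, the matrix $\Theta^*$ belongs to the class $\mathcal T$ of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$ and at most $\Delta$ nonzero off-diagonal entries per row.

**Assumption 2.** $B\ge1$ and $C\log d\le m\le d/C$, for a sufficiently large constant $C=C(\Delta,\kappa)$.

A Borel map $\Psi$ is *equivariant* if $\Psi(\Pi S\Pi^\top)=\Pi\Psi(S)\Pi^\top$ for all permutation matrices $\Pi$ and all $S$ with distinct diagonal entries. Set

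$$K_{\rm GLAD}=\Big\lceil\Big(\frac d{mB^2}\Big)^{1/3}\Big\rceil,\qquad K_{\rm ADMMu}=\Big\lceil\Big(\frac d{mB^2}\Big)^{1/4}\Big\rceil .$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\mathsf A$ be GLAD or ADMMu, and let $K\ge C'K_{\mathsf A}$ for a suitable constant $C'=C'(\Delta,\kappa)$. For every equivariant $\Psi$ with values in $\mathcal T$ and every $\varepsilon>0$, there are $t$, $\rho_{nn}$ and $\Lambda_{nn}$ such that, for all $\Theta^*\in\mathcal T$,*

$$\mathbb P\big(\|\Theta_K-\Psi(S)\|_F\le\varepsilon\ \text{ and }\ \|Z_K-\Psi(S)\|_F\le\varepsilon\big)\ge1-1/d .$$

*Each network has one hidden tanh layer and a scaled sigmoid output. The scale of $\rho_{nn}$ is $B$. No bound is claimed on the widths or on the scale of $\Lambda_{nn}$.*

**Corollary 3.** *In the setting of Theorem 2, some weights achieve $\|\Theta_K-\Theta^*\|_F^2=O(d\log d/m)$ with probability at least $1-2/d$, uniformly over $\mathcal T$.*

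*Moreover, fix $0<\delta<\frac12(1-1/\kappa)^2$ and let the constants also depend on $\delta$. The least depth at which some weights achieve $\|\Theta_K-\Theta^*\|_F^2\le\delta d$ with probability at least $1/2$, uniformly over $\mathcal T$, is within constant factors of $K_{\mathsf A}$.*

Under these assumptions, the results have the following consequences.

- **Depth limits sample efficiency.** With $B=1$, accurate estimation over $\mathcal T$ by a $K$-layer GLAD requires $m\gtrsim d/K^3$. At fixed depth this is linear in $d$.
- **The multiplier matters.** Let $B=1$ and $d/m\to\infty$. At depth $C'K_{\rm ADMMu}$, ADMMu can reach squared error $O(d\log d/m)$. Every GLAD of that depth has error at least $\|\Theta^*_{\rm off}\|_F-O(\sqrt d\,(m/d)^{1/8})$.
- **The threshold range is the bottleneck.** With $B=\sqrt{d/m}$, constant depth suffices for sufficiently wide cells.

## 5 Conclusion & Future work

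With thresholds in $[0,1]$ and no restriction on width or penalty range, the optimal depths of GLAD and ADMMu on $\mathcal T$ have orders $(d/m)^{1/3}$ and $(d/m)^{1/4}$ under Assumption 2. The lower bounds cover the small networks used in practice. They concern the Frobenius loss on which GLAD is trained, and do not restrict support recovery.

The upper bounds are existence results. Their networks encode large lookup tables and their constants are large, so they do not predict which architecture trains better at moderate $d$. It remains open whether cells of bounded width, or cells with $\lambda\le1$, attain the same exponents.

# Appendix

We repeatedly use the standard fact that a 1-Lipschitz function, applied to the eigenvalues of symmetric matrices, is 1-Lipschitz in Frobenius norm.

## A Depth Lower Bound Analysis

**Lemma 1.** *Let $Z,D$ be symmetric, let $\gamma>0$, and let $S\succeq0$ have rank at most $m$. Put $\Theta=\varphi_\gamma(Z-\gamma S)$ and $E=\varphi_\gamma(D)$. Then*

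$$\|\Theta-E\|_F^2\le\|Z-D\|_F^2+m(2\gamma+\|E\|^2).$$

*Proof.* We may assume that $S$ has rank exactly $m$. By (1), $Z-D=\Theta-E+G$, where $G=\gamma(E^{-1}-\Theta^{-1}+S)$.

Let $\Pi$ be the orthogonal projection onto the range of $E^{1/2}S$, and set $F=E^{1/2}\Pi E^{1/2}$. Then $(E-F)S=0$ and $\|F\|_F^2\le m\|E\|^2$. With $M=E^{-1/2}\Theta E^{-1/2}\succ0$,

$$\gamma^{-1}\langle\Theta-E+F,G\rangle=\operatorname{tr}M+\operatorname{tr}\big((I-\Pi)M^{-1}\big)+\langle\Theta,S\rangle-2d+m\ge-m,$$

because $\operatorname{tr}M\ge\operatorname{tr}((I-\Pi)M)$ and $M+M^{-1}\succeq2I$. Hence

$$\|Z-D\|_F^2-\|\Theta-E\|_F^2\ge-2\gamma m-2\langle F,G\rangle+\|G\|_F^2\ge-2\gamma m-\|F\|_F^2.\qquad\square$$

**Proof of Theorem 1.** Freeze the penalties and thresholds of the given run, and repeat the run with $S$ replaced by $0$. Mark this second run with bars. It starts from $I/t$, and all of its matrices are diagonal and nonnegative.

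Write $E_k=\bar\Theta_k=\varphi_{\gamma_k}(D_{k-1})$, where $D_k=\bar Z_k$ for GLAD and $D_k=\bar Z_k-\bar U_k$ for ADMMu. Put $V=\|O-\bar O\|_F$ and $h=\min_i\bar O_{ii}$.

*(1) Size of the diagonal run.* For ADMMu, $0\preceq\bar U_k\preceq BI$ and $D_k=E_k+\bar U_{k-1}-2\bar U_k$. In both architectures, therefore,

$$E_k-2BI\preceq D_k\preceq E_k+BI.$$

The function $\varphi_\gamma$ is 1-Lipschitz and satisfies $\varphi_\gamma(x)\ge x$. So in one layer each diagonal entry of $E_k$ falls by at most $2B$, and the gap between the largest and smallest grows by at most $3B$. Since $E_1$ is a multiple of $I$ and $\bar O\succeq E_K-BI$,

$$\|E_k\|+B\le h+3KB\qquad(1\le k\le K).$$

*(2) Distance between the runs.* Initially $\|Z_0-\bar Z_0\|_F\le\sqrt m/t\le\sqrt m\|E_1\|$.

For GLAD, $D_{k-1}\succeq0$ gives $\gamma_k\le\|E_k\|^2$. Thresholding is nonexpansive, so Lemma 1 gives $V^2\le4Km\max_k\|E_k\|^2$.

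For ADMMu, $D_{k-1}\succeq-BI$ and (1) give $\gamma_k\le(\|E_k\|+B)^2$. Lemma 1 with $Z=D$ then yields

$$\|\varphi_{\gamma_k}(D_{k-1}-\gamma_kS)-E_k\|_F\le\sqrt{3m}\,(\|E_k\|+B).\tag{4}$$

For $k\ge2$, the update is

$$W_k=\tfrac12\big[W_{k-1}+2\varphi_{\gamma_k}(Y-\gamma_kS)-Y\big],\qquad Y=2\eta_{\rho_{k-1}}(W_{k-1})-W_{k-1}.$$

Both $2\eta_\rho(x)-x$ and $2\varphi_\gamma(x)-x$ are 1-Lipschitz. Thus $W_k$, $\Theta_k$ and $Z_k$ are nonexpansive functions of $W_{k-1}$. Adding (4) over the layers to the initial distance gives $V\le3K\sqrt m\max_k(\|E_k\|+B)$.

In both cases $V\le A\sqrt m(h+3KB)$, with $A=2\sqrt K$ for GLAD and $A=3K$ for ADMMu.

*(3) Error of the output.* The theorem is trivial if $A\sqrt{m/d}>1/2$ or $\|O-\Theta^*\|_F>\kappa\sqrt d$. Otherwise $h\sqrt d\le\|\bar O\|_F\le2\kappa\sqrt d+V$, and so $V\le2A\sqrt m(2\kappa+3KB)$. Since $\bar O$ is diagonal, $\|O-\Theta^*\|_F\ge\|\Theta^*_{\rm off}\|_F-V$. $\square$

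## B Reaching an Arbitrary Sparse Target

A *plan* is a run of (2) or (3) that starts from $Z_0=U_0=0$ and uses freely chosen steps $\gamma_k\ge0$ and symmetric thresholds in $[0,B]$. It *reaches* $\Psi$ if both final outputs equal $\Psi$. Thresholding can move a number $\theta$ to any point of the interval

$$J(\theta)=\{\eta_\rho(\theta):0\le\rho\le B\}.$$

In this appendix, constants depend only on $\Delta$ and $\kappa$. The symbol $o(1)$ denotes a quantity that tends to zero as $r\to\infty$, uniformly in $d,m,B$, the regular input $S$ defined below, and the target $\Psi\in\mathcal T$. Assumption 2 lets us take $r$ above any constant.

Set $q=K_{\rm GLAD}$ for GLAD and $q=1$ for ADMMu, so that $q\le2r^{1/3}$. Fix a partition of the vertices into parts $V_1,\dots,V_q$ with sizes between $d/(2q)$ and $2d/q$.

**Lemma 2.** *There is a constant $a\ge1$ such that, with probability at least $1-1/(2d)$:*

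1. *the nonzero eigenvalues of $S$ lie in $[r/a,ar]$, and $\|S_{V_b}\|\le ar/q$ for all $b$;*
2. *$1/a\le S_{ii}\le a$ for all $i$;*
3. *for all $i$ and $b$, at most $|V_b|/8$ indices $l\in V_b$ have $|S_{il}|<1/(a\sqrt m)$.*

*Proof.* For $n\ge m$, the singular values of a standard Gaussian $n\times m$ matrix lie within $2\sqrt m$ of $\sqrt n$, except with probability $2e^{-m/2}$ (Davidson and Szarek, 2001). Since $|V_b|\ge m$, this gives item 1. Chi-square tails give $1/(2\kappa)\le S_{ii}\le2\kappa$.

Condition on the samples of variable $i$. The vector $(S_{il})_{l\ne i}$ is then Gaussian with covariance at least $S_{ii}I/(\kappa m)$. Write it as a vector of independent $\mathcal N(0,S_{ii}/(\kappa m))$ entries plus an independent remainder, and condition on the remainder too. For large $a$, the events in item 3 are independent and each has probability at most $1/16$. Hoeffding's inequality applies.

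The total failure probability is $O(d^2)e^{-\Omega(m)}$, which is small enough by Assumption 2. $\square$

Call $S\succeq0$ *regular* if it has rank at most $m$ and satisfies items 1–3. Fix such an $S$ and a target $\Psi\in\mathcal T$. Let $P$ be the projection onto the range of $S$. Since $P\preceq aS/r$, we have $P_{ii}\le a^2/r$.

**Lemma 3.** *The edges of $\Psi$ can be partitioned into classes $\mathcal E_1,\dots,\mathcal E_q$ of size $O(d/q)$ with the following property. If the group $G_b$ consists of $V_b$ and the endpoints of the edges in $\mathcal E_b$, then $\|S_{G_b}\|=O(r/q)$.*

*Proof.* We use Corollary 1.5 of Marcus et al. (2015). If $\sum u_eu_e^\top\preceq\sigma I$ and all $\|u_e\|^2\le\xi$, then the vectors split into $q$ classes whose sums have norm at most $(\sqrt{\sigma/q}+\sqrt\xi)^2$. It is stated there for a sum equal to the identity, and this form follows by scaling and adding short vectors.

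Write $S_{ij}=\langle x_i,x_j\rangle$ with $x_i\in\mathbb R^m$, and take $u_e=(x_i,x_j)\in\mathbb R^{2m}$ for each edge $e=\{i,j\}$. We may use $\sigma=2\Delta ar$ and $\xi=2a$, so each class sum has norm $O(r/q)$. Its trace gives $|\mathcal E_b|=O(d/q)$. Its two diagonal blocks, together with item 1, bound $\|S_{G_b}\|=\|\sum_{i\in G_b}x_ix_i^\top\|$. $\square$

The next lemma gives a second-order expansion of a layer in the presence of two perturbations, $R$ and $S$, whose norms may be large.

**Lemma 4.** *Fix $M>0$ and $c\ge2M$. Let $N,R,T$ be symmetric, with $\|N\|\le M$, $R\succeq0$ and $\|T-(N-R)\|=o(1)$. Let $v$ be a unit vector such that $\|R^{1/2}y\|+\|Py\|=o(1)$ for $y\in\{v,Nv\}$. Then*

$$\Theta=\varphi_{c^2}\big((T+cI)_+-c^2S\big)\tag{5}$$

*satisfies*

$$v^\top\Theta v=\alpha_0c+\alpha_1v^\top Nv+\frac{\alpha_2}c\|Nv\|^2+O(M^3/c^2)+o(1).$$

*Here $\alpha_0=\varphi_1(1)$, $\alpha_1=\varphi_1'(1)$ and $\alpha_2=\varphi_1''(1)/2=5^{-3/2}$, and the implied constant is absolute.*

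*Proof.* Write $\approx$ for equality up to $o(1)$. We start with a general observation. Suppose that $Y$ is symmetric and that bounded vectors $u,u',w$ satisfy

$$u\approx v,\qquad Yu\approx w\approx u',\qquad\|Yu'\|\le A+o(1).$$

Let $f(x)=b_0+b_1x+x^2g(x)$, where $g$ is bounded, $|g(x)-g(0)|\le\omega|x|$, and $\|f(Y)\|$ is bounded. Then

$$v^\top f(Y)v=b_0+b_1v^\top w+g(0)\|w\|^2+O(\omega A\|w\|)+o(1).\tag{6}$$

To see this, replace $v$ by $u$ and expand $f$. The last term is $(Yu)^\top g(Y)(Yu)\approx u'^\top g(Y)u'$, and $\|(g(Y)-g(0)I)u'\|\le\omega\|Yu'\|$.

*(1) The perturbation $R$.* Put $F=(M+1)I-N\succeq I$. For $y\in\{v,Nv\}$, let

$$\tilde y=(F+R)^{-1}Fy=y-(F+R)^{-1}Ry.$$

Since $\|(F+R)^{-1}R^{1/2}\|\le1$, we have $\tilde y\approx y$. Also $(N-R)\tilde y=Ny+(M+1)(\tilde y-y)$. With $w=Nv$, it follows that $T\tilde v\approx w\approx\tilde w$ and $\|T\tilde w\|\le M^2+o(1)$.

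*(2) The positive part.* Let $T'=(T+cI)_+-cI$, so that $\|T'\|\le c$. Apply (6) to $Y=T$ and $f(x)=\max(x,-c)$, for which $g(0)=0$ and $\omega=c^{-2}$. This gives

$$v^\top T'v=v^\top w+O(M^3/c^2)+o(1).$$

We can also write $f(x)=x\chi(x)$, with $0\le\chi\le1$ and $|\chi(x)-1|\le|x|/c$. Then $T'v\approx\chi(T)\tilde w$ and $T'w\approx\chi(T)T\tilde w$. Hence

$$\|T'v-w\|\le M^2/c+o(1),\qquad\|T'w\|\le M^2+o(1).$$

*(3) The perturbation $S$.* Let $Y=T'-c^2S$, and let $S^\dagger$ be the pseudoinverse, of norm at most $a/r$. For bounded $y\in\ker S$, the vector $\hat y=y+c^{-2}S^\dagger T'y$ satisfies $\hat y\approx y$ and $Y\hat y\approx(I-P)T'y$.

Put $w'=(I-P)T'v$. Since $Pv\approx0$ and $Pw\approx0$, part (2) gives

$$v^\top w'\approx v^\top T'v,\qquad\|w'-w\|\le M^2/c+o(1),\qquad\|T'w'\|\le2M^2+o(1).$$

Take $u=\hat y$ for $y=(I-P)v$, and $u'=\hat y$ for $y=w'$. The hypotheses of (6) hold with $w'$ in place of $w$ and $A=2M^2$.

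Apply it to $f(x)=c\,\varphi_1(1+x/c)$. Here $f(Y)=\Theta$ has norm at most $3c$, and Taylor's theorem shows that $g$ is bounded, $g(0)=\alpha_2/c$ and $\omega=O(c^{-2})$. Substituting the estimates for $w'$ completes the proof. $\square$

**Lemma 5.** *There is a constant $C_1\ge1$ such that the following holds for every sufficiently large constant $c$, once $r$ is large. Let $F$ be symmetric with $\|F\|\le1$. Let $R\succeq0$ satisfy $\max_lR_{ll}=o(1)$ and $q\|R\|=O(r^{2/3})$. Then there is a symmetric $N$ with zero diagonal, supported on pairs that share a group, such that*

$$\|N\|\le C_1\sqrt c,\qquad|N_{ij}|\le C_1\sqrt{cq/r}\;|S_{ij}-F_{ij}|.\tag{7}$$

*Moreover, if $\|T-(N-R)\|=o(1)$, the matrix (5) satisfies*

$$\big|\Theta_{ij}-\Psi_{ij}-\tfrac12\operatorname{sign}\Psi_{ij}\big|\le\tfrac14\ \ (i\ne j),\qquad\Theta_{ii}\ge\alpha_0c-1,\qquad\|\Theta\|\le\alpha_0c+C_1\sqrt c+1.\tag{8}$$

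*Proof.* *(1) Definition.* Each row of $F$ has at most $4a^2m=o(|V_b|)$ entries larger than $1/(2a\sqrt m)$ in magnitude. By item 3 of Lemma 2, each edge $e=\{i,j\}\in\mathcal E_b$ therefore has a set $H_e\subset V_b\setminus e$ of size $n_0=\lceil d/(4q)\rceil$ such that

$$\min\big(|S_{il}-F_{il}|,\ |S_{jl}-F_{jl}|\big)\ge\frac1{2a\sqrt m}\qquad(l\in H_e).$$

Let $\mathbf 1_i$ denote a coordinate vector. Put $f_e=\mathbf 1_i+\operatorname{sign}(\Psi_{ij})\mathbf 1_j$ and $w_e^2=c(|\Psi_{ij}|+\frac12)/\alpha_2$. With independent uniform signs $\xi_{el}$, define

$$N=\frac1{\sqrt{n_0}}\sum_ew_e\sum_{l\in H_e}\xi_{el}\big(f_e\mathbf 1_l^\top+\mathbf 1_lf_e^\top\big).$$

Each entry receives at most $2\Delta$ terms, so it is $O(\sqrt{cq/d})$. This proves the entrywise bound in (7).

*(2) Spectral norm.* Write $N=n_0^{-1/2}(A\Xi^\top+\Xi A^\top)$, where $A$ has columns $w_ef_e$ and $\Xi$ holds the signs. Then $\|A\|^2\le2\Delta\max w_e^2=O(c)$.

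The matrix $\Xi$ is block diagonal, with blocks indexed by $V_b\times\mathcal E_b$. An $n_1\times n_2$ matrix of independent centered entries bounded by one has norm $O(\sqrt{n_1}+\sqrt{n_2}+s)$, except with probability $2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5). Thus $\|\Xi\|=O(\sqrt{n_0})$ with probability $1-o(1)$. This proves (7), with $C_1$ independent of $c$.

*(3) Quadratic forms.* Since $f_e\perp\mathbf 1_l$ for $l\in H_e$, the matrix $\mathbb EN^2-\sum_ew_e^2f_ef_e^\top$ is diagonal. Hence

$$\frac{\alpha_2}c\,\mathbb E(N^2)_{ij}=\Psi_{ij}+\tfrac12\operatorname{sign}\Psi_{ij}\qquad(i\ne j).\tag{9}$$

A vertex is an endpoint of at most $\Delta$ edges and belongs to $O(n_0)$ of the sets $H_e$. So for any $Q\succeq0$,

$$\mathbb E\|Q^{1/2}N\mathbf 1_i\|^2=O\big(c\max_lQ_{ll}\big).$$

This is $o(1)$ for $Q=R$ and for $Q=P$.

For a linear map $\mathcal L$ and a vector $\xi$ of independent signs, $\|\mathcal L\xi\|-(\mathbb E\|\mathcal L\xi\|^2)^{1/2}$ has sub-Gaussian norm $O(\|\mathcal L\|)$ (Vershynin, 2018, Theorem 6.3.2). Each sign affects four entries of $N$, so the map $\xi\mapsto N$ has norm $O(\sqrt{cq/d})$ into the Frobenius norm.

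Apply this to $Q^{1/2}Nv$, for $Q\in\{I,R,P\}$ and all $v$ of the form $\mathbf 1_i$ or $(\mathbf 1_i\pm\mathbf 1_j)/\sqrt2$. With probability $1-o(1)$, all the deviations are $O(\sqrt{cr^{2/3}\log d/d})$. This is $o(1)$ because $d\ge r$. Fix signs for which these bounds and (7) hold.

*(4) Conclusion.* Lemma 4 now applies to all these $v$, with $M=C_1\sqrt c$. Its error $O(M^3/c^2)$ is below $1/8$ for large $c$. Polarization, (9) and $N_{ij}=o(1)$ give the first two bounds in (8). The third follows from $\Theta\preceq\varphi_{c^2}(c+M+o(1))I$. $\square$

We now build the plans.

**Proposition 6.** *For either architecture $\mathsf A$, there is a sequence of $O(K_{\mathsf A})$ steps, depending only on $d,m,B,\Delta,\kappa$, with which every regular $S$ has a plan reaching every $\Psi\in\mathcal T$.*

*Proof.* Fix a large constant $c$. Both plans begin by raising the diagonal to a level $L$, chosen below, with $L\to\infty$ and $L=O(\sqrt r)$. The step $\gamma=(L+1)^2$ gives

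$$\Theta=(L+1)I-G,\qquad0\preceq G\preceq(L+1)P.\tag{10}$$

All entries of $G$ are $o(1)$, so we can threshold to $Z=LI$.

**The plan for GLAD.** Let $\Gamma_{ij}$ be $1$ if $i$ and $j$ share a group, and $0$ otherwise. With $\mathbf 1_{G_b}$ the indicator vector of a group, put

$$\Omega=\frac1{2(\Delta+1)}\sum_b\mathbf 1_{G_b}\mathbf 1_{G_b}^\top.$$

Each vertex lies in at least one and at most $\Delta+1$ groups. Thus $\Omega\succeq0$ has the same support as $\Gamma$, and its nonzero entries lie in $[\frac1{2\Delta+2},\frac12]$. For symmetric $Y$,

$$\|\Omega\circ Y\|\le\max_b\|Y_{G_b}\|,\qquad\|\Gamma\circ Y\|\le2^{\Delta+1}\max_b\|Y_{G_b}\|.\tag{11}$$

The first bound follows by summing quadratic forms over the groups. For the second, expand $\Gamma$ by inclusion–exclusion over intersections of groups. Each vertex lies in fewer than $2^{\Delta+1}$ of these intersections.

Set $\beta=2(\Delta+1)C_1\sqrt{cq/r}=o(1)$ and $L=C_2\beta r/q$, with $C_2$ a large constant. Then $L$ has order $\sqrt{r/q}$. Since $r/B^2\le q^3$, we have $L/B=O(q)$.

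*(1) Accumulating noise.* Starting from $Z=LI$, run $q$ layers with $\gamma=\beta/q$ and $Z_k=\Gamma\circ\Theta_k$. By (1),

$$Z_k=LI-\gamma\,\Gamma\circ\sum_{j\le k}(S-\Theta_j^{-1}).$$

If $\Theta_j\succeq I$ for all $j\le k$, then (11) and Lemma 3 give

$$Z_k-\gamma S\succeq\big(L-O(\beta r/q)\big)I\succeq\tfrac L2I.$$

So $\Theta_k\succeq I$ throughout, by induction. The discarded entries have magnitude at most $\gamma(a+1)=o(1)$, and the thresholds are admissible. We end at $LI+H\succ0$, where

$$H=-\beta\,\Gamma\circ(S-F),\qquad F=q^{-1}\textstyle\sum_j\Theta_j^{-1},\qquad\|F\|\le1.$$

*(2) Shaping the noise.* Put $R=\beta\,\Omega\circ S$. It is positive semidefinite by the Schur product theorem. Its diagonal is $o(1)$, and $q\|R\|=O(\beta r)=O(r^{2/3})$.

Take $N$ from Lemma 5 and set $T=\Omega\circ H+N$. By (11), $\|T-(N-R)\|\le\beta$. By (7), $|N_{ij}|\le\Omega_{ij}|H_{ij}|$, so each $T_{ij}$ lies between $0$ and $H_{ij}=o(1)$. One layer with $\gamma=0$ can therefore move $LI+H$ to $(L-\frac12)I+T$.

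*(3) Lowering the diagonal.* Let $\tau=(L-\frac12-c)/\lceil L/B\rceil\le B$. Use $\gamma=0$, with threshold $\tau$ on the diagonal and zero elsewhere.

If $\Theta=(T+\ell I)_+$ and $\ell\ge c+\tau$, then $\Theta_{ii}\ge\ell+T_{ii}>\tau$. Thresholding therefore subtracts $\tau I$, and the next $\Theta$ is $(T+(\ell-\tau)I)_+$. After $\lceil L/B\rceil$ such layers and one with zero thresholds, $Z=(T+cI)_+$.

*(4) Producing the edges.* A layer with $\gamma=c^2$ gives (5). By (8), $\Psi_{ij}\in J(\Theta_{ij})$ for $i\ne j$. We threshold to $\Psi+D$, where $D$ is diagonal and $0\preceq D\preceq3cI$. Steps with $\gamma=0$ leave positive semidefinite matrices unchanged, so $\lceil3c\rceil+1$ further layers remove $D$ and reach $\Psi$. The total depth is $O(q)$.

**The plan for ADMMu.** Here $q=1$. Write $p=K_{\rm ADMMu}$ and set

$$\beta=C_1\sqrt{c/r},\quad L=\frac{4a\beta r}p,\quad n=p+\lceil L/B\rceil,\quad\tau=\frac{L-c}{2n+1},\quad\ell_k=L-k\tau.$$

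Then $n=O(p)$, $L\ge p$, and $1/5\le\tau\le B/2$.

If $\gamma=0$ and $Z-U\succeq0$, the next $W$ equals $Z$. After (10), we have $Z-U=(L-1)I+G\succeq0$. One layer with zero step and zero thresholds therefore gives $(Z,U)=(LI,0)$.

*(1) Storing noise in the multiplier.* For $k=1,\dots,2n$, use $\gamma_k=\beta\min(k/n,1)$. We show by induction that $\Theta_k\succeq I$ and that $Z_k=\ell_kI$ is admissible. The first argument of $\varphi$ is $LI-\gamma_1S\succeq\frac34LI$. By (1),

$$W_k=\ell_{k-1}I-\gamma_k(S-\Theta_k^{-1}),$$

and the second term has entries $o(1)$. So we can choose $Z_k=\ell_kI$, with diagonal thresholds $\tau+o(1)$. The next argument of $\varphi$ is

$$\ell_{k+1}I-(\gamma_{k+1}-\gamma_k)S-\gamma_k\Theta_k^{-1}.$$

For $k<n$, we have $\ell_{k+1}\ge L/2$, and the middle term has norm at most $L/4$. For $k\ge n$, that term vanishes and $\ell_{k+1}\ge c$. In both cases the argument dominates $I$, which completes the induction.

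*(2) Shaping the noise.* Take $N$ from Lemma 5 with $F=\Theta_{2n}^{-1}$ and $R=0$. As a threshold ranges from $0$ to $|W_{ij}|$, the entry $(Z-U)_{ij}$ covers $[-|W_{ij}|,|W_{ij}|]$. By (7), we can change the thresholds of layer $2n$ so that $Z-U=cI+N$. Then $U_{ii}=\tau+o(1)$, and

$$U_{\rm off}=-\tfrac12\big(\beta(S-F)_{\rm off}+N\big).$$

This matrix has entries $o(1)$. Since $S_{\rm off}\succeq-aI$, it also satisfies $U_{\rm off}\preceq C_1\sqrt c\,I$.

*(3) Producing the edges.* A layer with $\gamma=c^2$ gives (5) with $T=N$. By (8), we can threshold the off-diagonal entries of $W=\Theta+U$ to those of $\Psi$. We leave the diagonal unchanged. Then $Z=\Psi+D$, with $D$ diagonal and $0\preceq D\preceq(3c+B)I$. Again by (8), the new difference $Z-U_{\rm new}$ is

$$\operatorname{diag}(W)+2\Psi_{\rm off}-\Theta_{\rm off}-U_{\rm off}\succeq\big(\alpha_0c-2C_1\sqrt c-2\kappa-3\big)I\succeq0.$$

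Use $\gamma=0$ from now on. The next $W$ is $\Psi+D$. Apply the diagonal threshold matrix $D'=\min(B,D/2)$, taken entrywise. The following layer has $\Theta=\Psi+D-2D'$ and $W=\Psi+D-D'$.

After $\lceil3c\rceil$ repetitions, the remaining $D$ is at most $2BI$. One more repetition gives $\Theta=\Psi$ and $W=\Psi+D/2$, and the final threshold $D/2$ gives $Z=\Psi$. The total depth is $O(p)$. $\square$

## C Following a Plan with One Tied Cell

Let $\nu$ be the law of $S$ when the samples are drawn from $\mathcal N(0,\kappa I)$.

**Lemma 7.** *Let $\mathcal S$ be a permutation-invariant Borel set and let $\Psi$ be equivariant. Suppose that, with common steps $\gamma_1,\dots,\gamma_n$, every $S\in\mathcal S$ has a plan reaching $\Psi(S)$. For every $\varepsilon>0$ there is a network with $n+2$ layers, of the form in Theorem 2, whose outputs are within $\varepsilon$ of $\Psi(S)$ on $\mathcal S$, outside a set of $\nu$-measure at most $\varepsilon$.*

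*Proof.* We first define Borel rules for the thresholds and penalties, and then replace them by neural networks. Write $(\theta,s,z)$ for the input of the threshold rule.

*(1) Labels.* Almost surely, the entries $S_{ij}$ with $i\le j$ are nonzero and distinct. By Lusin's theorem there is a compact $\mathcal K\subset\mathcal S$ on which this holds and $\Psi$ is continuous, with $\nu(\mathcal S\setminus\mathcal K)<\varepsilon/2$. Adding its permuted copies makes $\mathcal K$ permutation-invariant.

Divide the line into bins $[jh,(j+1)h)$. Take $h$ so small that, for each $S\in\mathcal K$, these entries lie in distinct bins. The *label* of an entry records its bin and whether it is diagonal. The *pattern* of $S$ is its matrix of labels, up to simultaneous permutation of rows and columns.

Only finitely many patterns occur. For each, fix a representative in $\mathcal K$ and a plan for it. A pattern and a label then determine the planned values and thresholds at that position.

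*(2) The first layer writes codes.* We have $(S+tI)^{-1}=I/t-S/t^2+O(t^{-3})$ uniformly on $\mathcal K$. Take $t\ge1/h$ large, and then take the first step small. On $\mathcal K$, the entries of $\Theta_1$ are bounded away from zero and smaller than $2/t$ in magnitude. Moreover, $\theta s>0$ exactly on the diagonal. So $(\theta,s)$ determines the label, and the label determines the sign of $\theta$.

Give each label a code $x$ of that sign, choosing the codes algebraically independent over $\mathbb Q$. Put diagonal codes in $(\zeta,2\zeta)$ and off-diagonal codes in $(-\zeta/d,\zeta/d)$, where $2\zeta$ is below every $|\theta|$ that occurs. The code matrix $X$ is positive definite by diagonal dominance.

Use the threshold $|\theta|-|x|$ in GLAD, and half of it in ADMMu. This gives $Z_1=X$ and $Z_1-U_1=X$, respectively.

*(3) The second layer reveals the pattern.* We now have $\Theta_2=\varphi_\gamma(X-\gamma S)$, which tends to $X$ uniformly as $\gamma\to0$. Each position knows its own code: it equals $z$ in GLAD, and it is found by rounding $\theta$ in ADMMu. By (1),

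$$(\theta-x)/\gamma+s=(\Theta_2^{-1})_{ij}.$$

Only finitely many values of $(X^{-1})_{ij}$ are possible. For small $\gamma$, rounding therefore recovers this value exactly.

This value determines the pattern. By algebraic independence, it determines the ratio of a cofactor to $\det X$ as a rational function of the codes. The determinant of a generic symmetric matrix is irreducible, and the cofactor is nonzero and of lower degree. So the ratio determines the polynomial $\det X$ up to a scalar. Its monomials $X_{kl}^2\prod_{u\ne k,l}X_{uu}$ show which two diagonal labels each off-diagonal label joins.

*(4) Memory in GLAD.* Assign a distinct coset of $\mathbb Q$ in $\mathbb R$ to each triple $(k,\text{pattern},\text{label})$ with $0\le k\le n$, avoiding the cosets of the codes.

In layer $k+2$, let $z^\circ$ be the planned value of the entry after $k$ steps. The rule selects a number $y$ in the coset of the current triple that lies in the interior of $J(\theta)$, within $h$ of the point of $J(\theta)$ nearest to $z^\circ$. It takes the first such $y$ in a fixed enumeration, and uses the threshold $|\theta|-|y|\in(0,B)$. The next layer reads the triple from the coset of its input $z$.

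This is a single rule for all layers. A code signals layer 2, an assigned coset signals a later layer, and any other $z$ signals layer 1. It operates as described almost surely, for two reasons.

- The entries of $Z_0$ are nonconstant analytic functions of the samples, so they avoid any given countable set.
- The choice of $y$ is possible whenever $\theta\ne0$. The previous state $Z$ takes countably many values. For each, $\varphi_\gamma(Z-\gamma S)_{ij}$ is analytic in the samples when $\gamma>0$. It is not identically zero, because the derivative of $\varphi_\gamma$ is invertible by (1), and the matrices $vv^\top$ span the symmetric matrices.

Perturb the planned steps by at most $h$ so that all penalties, including $\lambda_0$, are finite and distinct. The penalty rule maps each one to its successor.

*(5) Memory in ADMMu.* Here the penalty carries the pattern. Assign distinct positive numbers $\delta$ to the patterns, all smaller than every $|\theta|$ in layer 2. In that layer, use the threshold $|z-x|+\delta$. Since $(U_1)_{ij}=z-x$ has the sign of $\theta$, this gives $\|Z_2-\Theta_2\|_F^2=d^2\delta^2$.

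The penalty rule thus learns the pattern. From then on it outputs a distinct value for each pair $(k,\text{pattern})$, with reciprocal within $h$ of $\gamma_k$. We take $\lambda_0,\lambda_1,\lambda_2$ distinct from these values and from one another. The threshold rule reads the pair from $\lambda$ and the position from the bin of $s$. It applies the planned threshold, moved by at most $h$ into $(0,B)$.

*(6) Accuracy.* After relabelling, $S$ is within $h$ of its representative in every entry. The state after layer 2 has entries $O(h)$.

The map $\varphi_\gamma$ is 1-Lipschitz and $|\varphi_\gamma-\varphi_{\gamma'}|\le\sqrt{|\gamma-\gamma'|}$. The map $\eta_\rho(\theta)$ is 1-Lipschitz in each argument, and the endpoints of $J(\theta)$ are 1-Lipschitz in $\theta$. By induction, the run stays within $O(\sqrt h)$ of the plan, with a constant that depends only on $d$, $\mathcal K$ and the planned steps. Since $\Psi$ is equivariant and uniformly continuous on $\mathcal K$, the final error is below $\varepsilon/2$ for small $h$.

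*(7) Neural networks.* We pass to a compact $\mathcal K'\subset\mathcal K$, losing less than $\varepsilon/2$ in measure, such that both rules are continuous on the inputs they receive.

For ADMMu, it suffices to avoid the bin boundaries, since all discrete decisions are then locally constant. For GLAD, the trajectory $(Z_1,\dots,Z_{n+2})$ takes countably many values. Keep finitely many of them, and a compact set of matrices $S$ for each. The inputs $(\theta,s,z)$ that produce a given output $y$ then form a compact set. These finitely many sets are disjoint, so the threshold $|\theta|-|y|$ is continuous on their union.

Choose $\lambda_{\max}$ above all the penalties used. By Tietze's theorem, the logits of $\rho/B$ and $\lambda/\lambda_{\max}$ extend continuously to the whole input space. Networks with one hidden tanh layer approximate these extensions uniformly on compact sets (Cybenko, 1989). A run is a finite composition of continuous maps, so sufficiently accurate approximations change its outputs by less than $\varepsilon/2$ on $\mathcal K'$. $\square$

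## D Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Let $\mathcal S$ consist of the regular matrices and their permuted copies. By Proposition 6, each $S\in\mathcal S$ has a plan reaching $\Psi(S)$, with a common sequence of $O(K_{\mathsf A})$ steps. Layers with $\gamma=0$ fix the zero state, so we can pad the plans at the beginning to length $K-2$.

Comparing Gaussian densities shows that, for every $\Theta^*\in\mathcal T$, the law of $S$ is at most $\kappa^{dm}\nu$. Apply Lemma 7 with tolerance $\min\{\varepsilon,\kappa^{-dm}/(2d)\}$, and add the failure probability from Lemma 2. $\square$

**Proof of Corollary 3.** Let $\Psi(S)$ minimize $\max_{ij}|(\Theta^{-1}-S)_{ij}|$ over the compact set $\mathcal T$. Choose a Borel minimizer on matrices with increasing diagonal, and extend it by equivariance.

By Bernstein's inequality, with probability at least $1-1/d$, all entries of $S-(\Theta^*)^{-1}$ are at most $\xi=O(\sqrt{\log d/m})$ in magnitude. Then all entries of $(\Theta^*)^{-1}-\Psi^{-1}$ are at most $2\xi$ in magnitude. The matrix $D=\Psi-\Theta^*$ has at most $(2\Delta+1)d$ nonzero entries, so

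$$\kappa^{-2}\|D\|_F^2\le\operatorname{tr}\big(D(\Theta^*)^{-1}D\Psi^{-1}\big)=\big\langle D,(\Theta^*)^{-1}-\Psi^{-1}\big\rangle\le2\xi\sqrt{(2\Delta+1)d}\,\|D\|_F .$$

Theorem 2 with $\varepsilon=\sqrt{d\log d/m}$ gives the first claim. The resulting squared error is at most $\delta d$ when $m/\log d$ is large, which gives the upper bound on the least depth.

For the lower bound, let $\Theta^*$ be $I$ plus $(1-1/\kappa)$ times the adjacency matrix of a maximum matching. Then $\Theta^*\in\mathcal T$ and $\|\Theta^*_{\rm off}\|_F^2\ge\delta_0d$, where $\delta_0=\frac12(1-1/\kappa)^2$. If the squared error is at most $\delta d$ for even one sample, Theorem 1 and $KB\ge1$ give

$$(\sqrt{\delta_0}-\sqrt\delta)\sqrt r\le(2\kappa+3)B\cdot\begin{cases}4K^{3/2}&\text{for GLAD},\\ 6K^2&\text{for ADMMu}.\end{cases}$$

Together with $K\ge1$, this shows that $K=\Omega(K_{\mathsf A})$. $\square$
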